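\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}
\usepackage{hyperref}
\usepackage[a4paper,left=25mm,right=25mm,top=25mm,bottom=25mm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Joint Normality and Independence of Singular Values for Products of Truncated Unitary Matrices}
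\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the joint law of the logarithms of the $k$ largest singular values of a product of independent truncated Haar orthogonal, unitary or symplectic matrices, where $k$ may be as large as the width $n$. When the depth-to-width ratio $\Delta$ tends to infinity, we find three transitions in total variation distance. The vector is asymptotically Gaussian if and only if $\Delta\gg k^{1/3}$. Its coordinates are asymptotically independent if and only if $\Delta\gg k^{1/2}$. It obeys the classical central limit theorem, centered at the Lyapunov exponents, if and only if $\Delta\gg k\log^2(en/k)$. We compute the profile of each transition. For the whole spectrum of a product of $M\gg n$ square Ginibre matrices, the thresholds are $M\asymp n^{4/3}$, $n^{3/2}$ and $n^2$.
\end{abstract}

\section{Introduction and main results}

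\subsection{Introduction}

Limit theorems for a product of $M$ independent random matrices of fixed size $n$ go back to Furstenberg and Kesten \cite{FK60}. For invariant ensembles such as Ginibre matrices and truncated Haar matrices, the answer as $M\to\infty$ is explicit. The logarithms of the singular values are asymptotically Gaussian, they are asymptotically independent, and their centers are given by Lyapunov exponents that can be written with the digamma function; see \cite{New86,ABK14,For15,Red19}.

When $n$ grows with $M$, the local statistics depend on the depth-to-width ratio (DWR). For complex Ginibre factors, Akemann, Burda and Kieburg \cite{ABK19} and Liu, Wang and Wang \cite{LWW23} found GUE, critical and Gaussian statistics according as $M/n$ tends to zero, to a positive number or to infinity. Gu and Liu \cite{GL25} studied this transition for the complex case of the following model, using its determinantal structure \cite{KKS16}.

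\begin{itemize}
\item {\bf Truncated product model:} Let $\mathbb F=\R,\mathbb C$ or $\mathbb H$, of real dimension $\beta=1,2$ or $4$. Take integers $n\ge2$, $v_0=0$, $v_j\ge0$ and $m_j\ge n+\max(v_{j-1},v_j)$. Let $U_1,\dots,U_M$ be independent Haar unitary matrices over $\mathbb F$ of sizes $m_1,\dots,m_M$, let $T_j$ be the upper left $(n+v_j)\times(n+v_{j-1})$ block of $U_j$, and put $Y_M=T_M\cdots T_1$.
\end{itemize}
They identified the relevant parameter as the modified DWR
\begin{equation}\label{DWR}
\Delta=\Delta_{M,n}=\sum_{j=0}^M\frac1{n+v_j}-\sum_{j=1}^M\frac1{m_j}.
\end{equation}
In the High DWR regime $\Delta\to\infty$, their Theorem 1.1 gives a Gaussian limit for the correlation kernel near a singular value of given index.

This leaves open whether the High DWR regime is a single phase for the spectrum as a whole. The fixed-$n$ picture has three features: joint normality, independence, and centering at the Lyapunov exponents. Which of them hold for the $k$ largest singular values when $k$ grows, and is the answer still decided by \eqref{DWR}? We show that it is, and that as $\Delta\to\infty$ the three features appear at different depths.
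\begin{itemize}
\item {\bf Joint normality} holds in total variation if and only if $\Delta\gg k^{1/3}$.
\item {\bf Independence} holds in total variation if and only if $\Delta\gg k^{1/2}$.
\item {\bf The classical central limit theorem} holds if and only if $\Delta\gg k\log^2(en/k)$.
\end{itemize}

The closest earlier results are the following.
\begin{itemize}
\item[(i)] For square real Ginibre factors, Hanin and Paouris \cite[Theorem 1.3]{HP21} compared the top $k$ finite-time Lyapunov exponents with the classical Gaussian limit. They bounded the largest discrepancy over convex sets by
\begin{equation}\label{HP}
C\Big(\frac{k^{7/2}\,n\log^2n\,\log^2(M/n)}{M}\Big)^{1/2},
\end{equation}
and left open whether the power $k^{7/2}$ can be improved \cite[Remark 1.4]{HP21}. For the whole spectrum, \eqref{HP} requires $M\gg n^{9/2}$ up to logarithms. A Gaussian approximation for truncated orthogonal factors is due to Dong; see the account in \cite[Section 1.1]{LZ26}.
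\item[(ii)] Gaussian fluctuations of linear statistics were obtained by Gorin and Sun \cite{GS22} and, for general $\beta$, by Ahn \cite{AA22}. Ahn and Van Peski \cite{AP23} found picket fence statistics for the limiting Lyapunov exponents. In the opposite regime $M=o(n)$, Liu and Zou \cite{LZ26} recently proved GOE edge statistics for real Ginibre products.
\item[(iii)] For fixed $n$, Haas, Gatine, Cosse and Bouraoui \cite{HGCB26} expressed the $1/M$ correction to the expected Lyapunov exponents through minors of a Haar matrix. This is the origin of the shift $h$ below. Also in fixed dimension, the reciprocal of Harish-Chandra's $c$-function is known to govern heat kernel asymptotics on symmetric spaces \cite{AJ99}.
\item[(iv)] A total variation profile of the same shape as ours occurs in the transition from Wishart to GOE matrices, computed by R\'acz and Richey \cite{RR19}.
\end{itemize}

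\vspace{0.5em}
\noindent\textbf{Notations:}
\begin{itemize}
\item $\theta=\beta/2$, $\psi=\Gamma'/\Gamma$, and $\varphi,\Phi$ are the standard normal density and distribution function.
\item $\|\cdot\|$ applied to a signed measure is its total variation norm, and $\dtv(\sP,\sQ)=\frac12\|\sP-\sQ\|$. The squared Hellinger distance $\sH^2(\sP,\sQ)$ is one minus the affinity $\int\sqrt{d\sP\,d\sQ}$.
\item Unless stated otherwise, $c,C$ are positive absolute constants that may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$, and $a\gg b$ for $a/b\to\infty$.
\end{itemize}

\subsection{Main results}

Let $x_1\ge\dots\ge x_n$ be the eigenvalues of $\log(Y_M^*Y_M)$, and let $\sP_k$ be the law of $(x_1,\dots,x_k)$, where $1\le k\le n$. The classical Gaussian approximation is $\cN(\mu,G)$, where $\mu=(\mu_1,\dots,\mu_k)$, $G=\diag(\gamma_1,\dots,\gamma_k)$ and
\begin{equation}\label{mugamma}
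\begin{split}
\mu_i&=\sum_{j=1}^M\Big(\psi\big(\theta(n+v_j+1-i)\big)-\psi\big(\theta(m_j+1-i)\big)\Big),\\
\gamma_i&=\sum_{j=1}^M\Big(\psi'\big(\theta(n+v_j+1-i)\big)-\psi'\big(\theta(m_j+1-i)\big)\Big).
\end{split}
\end{equation}

To describe the correction to it, let $B_d$ denote a $\mathrm{Beta}(\theta d,\theta)$ variable. The cumulants of $\log B_d$ are
\[
\kappa_p(d)=\psi^{(p-1)}(\theta d)-\psi^{(p-1)}(\theta d+\theta).
\]
Let $\mathcal R$ be the set of pairs $\alpha=(i,j)$ with $1\le i\le k$ and $i<j\le n$. Put $d_\alpha=j-i$ and $u_\alpha=\mathbf e_i-\mathbf e_j\in\R^k$, where $\mathbf e_j=0$ for $j>k$. With independent variables $\xi_\alpha$ distributed as $\log B_{d_\alpha}$, define
\begin{equation}\label{cfun}
\Xi=\sum_{\alpha\in\mathcal R}\xi_\alpha u_\alpha,\qquad
\mathbf c(z)=\E e^{\langle z,\Xi\rangle}=\prod_{\alpha\in\mathcal R}
\frac{\Gamma(\theta d_\alpha+\langle u_\alpha,z\rangle)\,\Gamma(\theta d_\alpha+\theta)}{\Gamma(\theta d_\alpha+\theta+\langle u_\alpha,z\rangle)\,\Gamma(\theta d_\alpha)}.
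\end{equation}
For $k=n$ this is the Gindikin--Karpelevich product for the $c$-function of $GL_n(\mathbb F)$, with the origin moved to the half-sum of the positive roots \cite[Chapter IV]{Hel84}. Write $h=-\E\Xi$, $K=\mathrm{Cov}(\Xi)$ and $\Sigma=G-K$. Explicitly, $K_{ij}=-\kappa_2(|i-j|)$ for $i\ne j$, and
\[
h_i=\psi\big(\theta(n+1-i)\big)-\psi(\theta i),\qquad
K_{ii}=2\psi'(\theta)-\psi'(\theta i)-\psi'\big(\theta(n+1-i)\big).
\]

\begin{theorem}{\bf(Joint law)}\label{thmlaw}
There are absolute constants $C_0,C$ with the following property. If $\Delta\ge C_0\log(2k)$, then there is a finite signed measure $\sQ_k$ on $\R^k$ with
\begin{equation}\label{Qdef}
\int e^{\mathrm i\langle t,x\rangle}\,\sQ_k(dx)=\frac{1}{\mathbf c(\mathrm it)}\exp\Big(\mathrm i\langle\mu,t\rangle-\frac12\langle t,Gt\rangle\Big),
\end{equation}
and it satisfies
\begin{equation}\label{lawbound}
\|\sP_k-\sQ_k\|\le C\Delta^{-1/2}.
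\end{equation}
Moreover, with no condition on $\Delta$,
\begin{equation}\label{cltbound}
\dtv\big(\sP_k,\cN(\mu,G)\big)\le C\Big(\frac{k\log^2(en/k)}{\Delta}\Big)^{1/2}.
\end{equation}
\end{theorem}

The three transitions are described by the function $\Psi(\sigma)=2\Phi(\sigma/2)-1$, which increases from $0$ to $1$ on $[0,\infty]$, and by the parameters
\begin{equation}\label{sigmas}
\sigma_1^2=\sum_{i=1}^k\frac{h_i^2}{\gamma_i},\qquad
\sigma_p^2=\Big(\sum_{d=1}^\infty\kappa_p(d)^2\Big)\sum_{i=1}^k\frac1{\gamma_i^{\,p}}\quad(p=2,3).
\end{equation}
We check in Section \ref{rows} that, for $\Delta\ge1$ and all choices of $m_j$ and $v_j$,
\begin{equation}\label{orders}
\sigma_3^2\asymp\frac k{\Delta^3},\qquad\sigma_2^2\asymp\frac k{\Delta^2},\qquad\sigma_1^2\asymp\frac{k\log^2(en/k)}{\Delta}.
\end{equation}
In the next three theorems, $M,n,m_j,v_j$ and $k\le n$ vary along an arbitrary sequence.

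\begin{theorem}{\bf(Joint normality)}\label{thmnormal}
Suppose that $\Delta\to\infty$. Then
\[
\inf_{\sQ\ \mathrm{Gaussian}}\dtv(\sP_k,\sQ)=\Psi(\sigma_3)+o(1),
\]
and $\cN(\mu+h,\Sigma)$ attains the infimum up to $o(1)$. In particular, the infimum tends to $0$ if and only if $\Delta\gg k^{1/3}$, and to $1$ if and only if $\Delta\ll k^{1/3}$.
\end{theorem}

\begin{theorem}{\bf(Independence)}\label{thmindep}
Suppose that $\Delta\to\infty$. Then, with the infimum taken over all product probability measures on $\R^k$,
\[
\inf_{\sQ\ \mathrm{product}}\dtv(\sP_k,\sQ)=\Psi(\sigma_2)+o(1),
\]
and $\bigotimes_{i\le k}\cN(\mu_i+h_i,\Sigma_{ii})$ attains the infimum up to $o(1)$. In particular, the infimum tends to $0$ if and only if $\Delta\gg k^{1/2}$, and to $1$ if and only if $\Delta\ll k^{1/2}$.
\end{theorem}

\begin{theorem}{\bf(Classical central limit theorem)}\label{thmclt}
Suppose that $\Delta\to\infty$. Then
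\[
\dtv\big(\sP_k,\cN(\mu,G)\big)=\Psi(\sigma_1)+o(1),
\]
and the same formula holds for the largest discrepancy over convex sets. In particular, either distance tends to $0$ if and only if $\Delta\gg k\log^2(en/k)$.
\end{theorem}

\begin{remark}
All four theorems also hold for the following model.
\begin{itemize}
\item {\bf Ginibre product model:} $Y_M=X_M\cdots X_1$, where the $X_j$ are independent matrices over $\mathbb F$ of sizes $(n+v_j)\times(n+v_{j-1})$, with independent $\cN(0,\frac12)$ real components.
\end{itemize}
One deletes the terms containing $m_j$ from \eqref{DWR} and \eqref{mugamma}. Indeed, let $m_j\to\infty$ with the other parameters fixed. Then $\sqrt{\theta m_j}\,T_j\to X_j$ in total variation, by the explicit density of a truncation and Scheff\'e's lemma. Also $\psi(\theta(m_j+1-i))-\log(\theta m_j)\to0$, and our results place no upper bound on $m_j$.

For square complex Ginibre factors and $k=n\to\infty$ we have $\kappa_2(d)=d^{-2}$, $\kappa_3(d)=-2d^{-3}$ and $\gamma_i=M\psi'(n+1-i)$, so that
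\[
\sigma_3^2\sim\zeta(6)\frac{n^4}{M^3},\qquad\sigma_2^2\sim\zeta(4)\frac{n^3}{3M^2},\qquad\sigma_1^2\sim\zeta(2)\frac{n^2}{M}.
\]
For square truncations of corank one, $\Delta\asymp M/n^2$ when $M\ge n$, and the thresholds for the whole spectrum are $M\asymp n^{7/3}$, $n^{5/2}$ and $n^3$.
\end{remark}

\begin{remark}
For square Ginibre factors, \eqref{cltbound} replaces \eqref{HP} by $C(kn\log^2(en/k)/M)^{1/2}$, in a stronger distance. Theorem \ref{thmclt} shows that the resulting condition on $M$ is sharp. Thus the correct power of $k$ in the question of \cite{HP21} is $1$. For fixed $k$, the factor $\log^2n$ is necessary with the classical centering, and it disappears after the shift by $h$.
\end{remark}

The proofs do not use correlation kernels. We build the product by deleting one row at a time, which gives the interlacing dynamics studied in \cite{BGS20,AA22}. The main step is to show that, once the DWR exceeds $C\log(2k)$, the top $k$ logarithmic singular values move as independent random walks up to a small error in total variation, uniformly in $n$. Applied to the deletion of the last $n-1$ rows, the same statement shows that adding an independent copy of $\Xi$ to $(x_1,\dots,x_k)$ produces almost independent coordinates. We then invert this convolution. The independence of the Gram--Schmidt pivots is classical \cite{New86,For15}, and the comparison of singular values with minors in a Haar frame is used in \cite{Red19,HP21}.

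Section \ref{sec2} contains the proof of Theorem \ref{thmlaw}. In Section \ref{sec3} we deduce Theorems \ref{thmnormal}, \ref{thmindep} and \ref{thmclt}.

\section{Proof of Theorem \ref{thmlaw}}\label{sec2}

The integral representation of the digamma function gives, for $\Re z>-\theta d$,
\begin{equation}\label{levy}
\log\E B_d^z=\int_0^\infty(e^{-zt}-1)\,\Pi_d(dt),\qquad
\Pi_d(dt)=e^{-\theta dt}\,\frac{1-e^{-\theta t}}{1-e^{-t}}\,\frac{dt}t.
\end{equation}
The ratio $(1-e^{-\theta t})/(1-e^{-t})$ lies in $[\frac12,2]$. Hence, for $1\le p\le4$,
\begin{equation}\label{kappa}
(-1)^p\kappa_p(d)=\int_0^\infty t^p\,\Pi_d(dt)\asymp d^{-p},
\end{equation}
and this quantity decreases in $d$. For each $d$ there are at most $k$ pairs with $d_\alpha=d$, and each coordinate occurs in at most two of them. Therefore
\begin{equation}\label{frame}
\sum_{\alpha:\,d_\alpha=d}u_\alpha u_\alpha^{\top}\le4I,\qquad
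0\le K=\sum_{\alpha}\kappa_2(d_\alpha)u_\alpha u_\alpha^\top\le CI.
\end{equation}
Over $\mathbb H$, a Hermitian $n\times n$ matrix has $n$ real eigenvalues, and its determinant means their product.

\subsection{Deleting one row at a time}\label{rows}

Let $A\ge0$ be an $n\times n$ matrix of rank $\min(n,N)$. Write $A=Z^*Z$ with $Z$ of size $N\times n$. An \emph{$N$-step} replaces $A$ by
\[
A'=Z^*(I-ww^*)Z,
\]
where $w$ is uniform on the unit sphere of $\mathbb F^N$. The law of $A'$ does not depend on the choice of $Z$, and the step commutes with unitary conjugation of $A$. If $U$ is Haar distributed of size $N$, then deleting the rows of $UZ$ one at a time performs the steps $N,N-1,\dots$ on its Gram matrix.

Let $N_1,\dots,N_L$ be the concatenation, for $j=1,\dots,M$, of the lists $m_j,m_j-1,\dots,n+v_j+1$. Start from $A_0=I$, and obtain $A_\ell$ from $A_{\ell-1}$ by an $N_\ell$-step. Then $A_L$ has the law of $Y_M^*Y_M$. All $N_\ell$ exceed $n$, and telescoping gives
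\begin{equation}\label{telescope}
\Delta-\frac1n=\sum_{\ell=1}^L\frac1{N_\ell(N_\ell-1)},\qquad
\mu_i=\sum_{\ell=1}^L\kappa_1(N_\ell-i),\qquad
\gamma_i=\sum_{\ell=1}^L\kappa_2(N_\ell-i).
\end{equation}

We can now verify \eqref{orders}. By \eqref{kappa} and \eqref{telescope}, $\gamma_i$ increases in $i$, and $\gamma_i\asymp\Delta$ for $i\le n/2$ when $\Delta\ge1$. This settles $\sigma_2$ and $\sigma_3$. Next, $h_{n+1-i}=-h_i$, and for $i\le n/2$ we have $h_i=\sum_{d=i}^{n-i}|\kappa_1(d)|\asymp\log\frac{n+1-i}{i}$. It follows that
\begin{equation}\label{hbound}
\sum_{i\le k}h_i^2\le Ck\log^2(en/k),
\end{equation}
and that $h_i\ge c\log(en/k)$ for $i\le\max(1,k/3)$. This settles $\sigma_1$.

We use two classical descriptions of an $N$-step.
\begin{itemize}
\item {\bf Pivots.} Let $p_j(A)$ be the leading $j\times j$ minor, with $p_0=1$, and let $D_j=p_j/p_{j-1}$. The step multiplies $p_j$ by $1-|w^{(j)}|^2$, where $w^{(j)}$ is the projection of $w$ onto the span of the first $j$ columns of $Z$. The squared moduli of the coordinates of $w$ are Dirichlet distributed. Consequently the pivots $D_j$, $j\le\min(n,N-1)$, are multiplied by independent variables $B_{N-j}$, independent of $A$. If $N\le n$, then $D_N$ becomes zero.
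\item {\bf Eigenvalues.} Let $a_1\ge\dots\ge a_N\ge0$ be the eigenvalues of $ZZ^*$. The nonzero eigenvalues of $A'$ are the nonzero numbers among the roots $b_1\ge\dots\ge b_{N-1}$ of
\begin{equation}\label{secular}
\prod_{l=1}^N(z-a_l)\sum_{l=1}^N\frac{g_l}{z-a_l},
\end{equation}
where the $g_l$ are independent $\mathrm{Gamma}(\theta)$ variables. If the $a_l$ are distinct, the roots have the Dixon--Anderson density \cite{And91}, \cite[Section 4.2]{For10}, proportional to
\begin{equation}\label{DA}
\prod_{i<j}(b_i-b_j)\prod_{i,l}|b_i-a_l|^{\theta-1},\qquad a_{i+1}<b_i<a_i.
\end{equation}
\end{itemize}

If $a_1\ge a_2\ge\cdots$ are the eigenvalues of $A$, we write $x_i(A)=\log a_i$ for $i\le\rank A$. We measure the $j$-th gap by
\[
\eta_j(A)=\sum_{i\le j<l}\frac{a_l}{a_i}\quad(j<\rank A),\qquad\eta_j(A)=0\quad(j\ge\rank A).
\]

\subsection{Decoupling and deconvolution}

\begin{proof}[Proof of Theorem \ref{thmlaw}]
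Assume that $\Delta\ge C_0\log(2k)$, with $C_0$ large. Otherwise only \eqref{cltbound} is asserted, and it is trivial for large $C$. Under this assumption, a factor $k^C$ in front of $e^{-c\Delta}$ can be absorbed by decreasing $c$.

Let $L_0$ be the first index at which the partial sum of the first series in \eqref{telescope} reaches $\Delta/3$. The remaining terms also sum to at least $\Delta/3$. We run the chain $(A_\ell)$ along each of the two lists
\begin{equation}\label{lists}
\text{(a)}\quad N_1,\dots,N_L;\qquad\qquad\text{(b)}\quad N_1,\dots,N_{L_0},\,n,\,n-1,\dots,2.
\end{equation}
In either case $N_\ell$ denotes the $\ell$-th entry, and $\sum_\ell N_\ell^{-2}\le\Delta+1$. We need the next two lemmas, which are proved in Section \ref{lemmas}.

\begin{lemma}\label{lemsep}
There is an absolute constant $c_1>0$ such that, with $\epsilon=e^{-c_1\Delta}$ and for either list,
\[
\PP\big(\eta_j(A_\ell)>\epsilon\text{ for some }j\le k\text{ and }\ell\ge L_0\big)\le Ck^Ce^{-c\Delta}.
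\]
\end{lemma}

\begin{lemma}\label{lemstep}
There is an absolute constant $c_0>0$ with the following property. Let $N\ge2$ and $q=\min(k,N-1)$, and suppose that $\eta_j(A)\le\epsilon\le c_0k^{-4}$ for all $j\le q$. Then in an $N$-step from $A$,
\[
\sH^2\Big(\mathrm{Law}\big((b_i/a_i)_{i\le q}\big),\ \bigotimes_{i\le q}\mathrm{Law}(B_{N-i})\Big)\le\frac{Ck^5\epsilon^{1/8}}{N^2}.
\]
\end{lemma}

The factor $N^{-2}$ matters here: it makes the accumulated error depend on $\Delta$ and not on the number of steps.

\medskip\noindent\emph{Step 1: independent increments.}
Consider the vector $(x_i(A_{L_0}))_{i\le k}$ together with all the increments
\begin{equation}\label{incr}
x_i(A_\ell)-x_i(A_{\ell-1}),\qquad\ell>L_0,\quad i\le\min(k,N_\ell-1).
\end{equation}
We claim that, up to an error $Ce^{-c\Delta}$ in total variation, the increments are independent of each other and of this vector, and are distributed as $\log B_{N_\ell-i}$.

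Let $\ell_*$ be the first $\ell\ge L_0$ with $\max_{j\le k}\eta_j(A_\ell)>\epsilon$, and let $\ell_*=\infty$ if there is none. For $\ell>\ell_*$, replace \eqref{incr} by fresh independent variables with the desired laws. By Lemma \ref{lemsep}, this changes the joint law by at most $Ce^{-c\Delta}$. By Lemma \ref{lemstep}, given the whole past, the $\ell$-th modified increment vector is within squared Hellinger distance $\delta_\ell=Ck^5\epsilon^{1/8}N_\ell^{-2}$ of the desired law. By convexity of $\sH^2$, the same holds given only $(x_i(A_{L_0}))_{i\le k}$ and the earlier modified increments. Integrating out the increments from last to first, we see that the affinity of the two joint laws is at least
\[
\prod_\ell(1-\delta_\ell)\ge1-Ck^5\epsilon^{1/8}(\Delta+1).
\]
Since $\dtv\le\sqrt2\,\sH$, the claim follows.

\medskip\noindent\emph{Step 2: two convolution identities.}
Let $\sP^0$ be the law of $(x_i(A_{L_0}))_{i\le k}$ and $\nu$ the law of $\Xi$. For list (a), let $\sF^0$ and $\sF^1$ be the laws of
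\[
\Big(\sum_{\ell\le L_0}\log B_{N_\ell-i}\Big)_{i\le k}\quad\text{and}\quad\Big(\sum_{L_0<\ell\le L}\log B_{N_\ell-i}\Big)_{i\le k},
\]
all summands being independent. Step 1 for list (a) gives
\begin{equation}\label{conv1}
\|\sP_k-\sP^0*\sF^1\|\le Ce^{-c\Delta}.
\end{equation}

For list (b), realize the last $n-1$ steps by deleting rows from $Z=UA_{L_0}^{1/2}$, with an independent Haar matrix $U$ of size $n$. When $j$ rows remain, the product of the nonzero eigenvalues is $p_j(ZZ^*)$. Denote by $\xi'_{ij}$, for $i<j$, the increment of $x_i$ in the $j$-step. Subtracting the expressions for $\log p_i$ and $\log p_{i-1}$, we obtain
\[
\log D_i(ZZ^*)=x_i(A_{L_0})+\sum_{j>i}\xi'_{ij}-\sum_{l<i}\xi'_{li},\qquad i\le k.
\]
The matrix $ZZ^*=UA_{L_0}U^*$ has the law of $A_{L_0}$. So the vector on the left has exactly the law $\sF^0$. Applying Step 1 to the right side yields
\begin{equation}\label{conv2}
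\|\sP^0*\nu-\sF^0\|\le Ce^{-c\Delta}.
\end{equation}

\medskip\noindent\emph{Step 3: Gaussian approximation of the pivots.}
For $r=0,1$, let $\sN^r=\cN(\mu^r,G^r)$ have the mean and covariance of $\sF^r$. Then $\sN^0*\sN^1=\cN(\mu,G)$, and $G^r\ge c_2\Delta I$ for an absolute constant $c_2>0$.

We use the following theorem of Bobkov, Chistyakov and G\"otze \cite[Theorem 1.2]{BCG14}. Let $\mathcal D(X)$ be the relative entropy of $X$ with respect to the normal law with the same mean and variance. If $X_\ell$ are independent and centered, and $\mathcal D(X_\ell)\le D$, then
\[
\mathcal D\Big(\sum X_\ell\Big)\le C(D)\,\frac{\sum\E X_\ell^4}{(\sum\E X_\ell^2)^2}.
\]
The variables $-d\log B_d$ have bounded variance, and their densities at $s>0$ are at most
\[
Ce^{-\theta s}\big(d(1-e^{-s/d})\big)^{\theta-1}\le C(s^{-1/2}+s)e^{-s/2}.
\]
These densities are bounded in $L^{3/2}$, so $\sup_d\mathcal D(\log B_d)<\infty$. By \eqref{kappa} and $N_\ell-i\ge n+1-i$, the $i$-th coordinate of $\sF^r$ therefore has $\mathcal D\le C(n+1-i)^{-2}\Delta^{-1}$. Summing over $i$ and using Pinsker's inequality, we get $\|\sF^r-\sN^r\|\le C\Delta^{-1/2}$. Thus \eqref{conv1} and \eqref{conv2} become
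\begin{equation}\label{conv3}
\|\sP_k-\sP^0*\sN^1\|+\|\sP^0*\nu-\sN^0\|\le C\Delta^{-1/2}.
\end{equation}
By \eqref{frame} and \eqref{hbound},
\[
\|\sN^1-\nu*\sN^1\|\le\E\big|(G^1)^{-1/2}\Xi\big|\le C\Big(\frac{|h|^2+\tr K}{\Delta}\Big)^{1/2}\le C\Big(\frac{k\log^2(en/k)}{\Delta}\Big)^{1/2}.
\]
Together with \eqref{conv3}, this proves \eqref{cltbound}.

\medskip\noindent\emph{Step 4: division by $\nu$.}
We divide by one factor of \eqref{cfun} at a time, using a small part of the Gaussian variance for each. Put
\[
f_d(z)=\frac{\exp\big(\kappa_1(d)z+\frac12\kappa_2(d)z^2\big)}{\E B_d^z}.
\]
The next lemma is also proved in Section \ref{lemmas}.

\begin{lemma}\label{lemdec}
Let $d\ge1$ and $\tau>0$, and suppose that $\lambda=d\tau$ exceeds a large absolute constant. There is a real function $w$ with $\int e^{\mathrm ity}w(y)\varphi(y)\,dy=e^{-t^2/2}f_d(\mathrm it/\tau)$. It satisfies
\begin{equation}\label{wexp}
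w(y)=1-\frac{\kappa_3(d)}{6\tau^3}(y^3-3y)+O\Big(\frac{1+y^4}{\lambda^4}\Big),\qquad|y|\le\theta\lambda/2,
\end{equation}
and
\begin{equation}\label{wtail}
\int|w|\varphi\le1+Ce^{-c\lambda^2},\qquad\int_{|y|>\sqrt\lambda}|w|\varphi\le Ce^{-c\lambda}.
\end{equation}
\end{lemma}

Let $w_\alpha$ be the function given by the lemma for $d=d_\alpha$ and
\begin{equation}\label{taus}
\tau_\alpha^2=c_3\Delta\,d_\alpha^{-3/2},\qquad\text{so that}\qquad\lambda_\alpha^2=c_3\Delta\,d_\alpha^{1/2}.
\end{equation}
By \eqref{frame}, we can fix $c_3>0$ so that $K+\sum_\alpha\tau_\alpha^2u_\alpha u_\alpha^\top<c_2\Delta I$ for large $\Delta$. Consider the image of the signed measure $\bigotimes_\alpha w_\alpha(y_\alpha)\varphi(y_\alpha)dy_\alpha\otimes\cN(0,I_k)(dg)$ under
\begin{equation}\label{lift}
(y,g)\longmapsto\mu+h+\sum_\alpha\tau_\alpha y_\alpha u_\alpha+\Big(G-K-\sum_\alpha\tau_\alpha^2u_\alpha u_\alpha^\top\Big)^{1/2}g.
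\end{equation}
Since
\[
\frac1{\mathbf c(z)}=e^{\langle h,z\rangle-\frac12z^\top Kz}\prod_\alpha f_{d_\alpha}(\langle u_\alpha,z\rangle),
\]
this image has the Fourier transform \eqref{Qdef}. It is the required measure $\sQ_k$. By \eqref{wtail},
\begin{equation}\label{mass}
\|\sQ_k\|\le\prod_\alpha\int|w_\alpha|\varphi\le\exp\Big(Ck\sum_{d\ge1}e^{-c\Delta\sqrt d}\Big)\le1+Ce^{-c\Delta}.
\end{equation}
The same construction with $(\mu^1,G^1)$ in place of $(\mu,G)$ gives a signed measure $\sQ^1$ with $\|\sQ^1\|\le C$. Comparing Fourier transforms, we find $\nu*\sQ^1=\sN^1$ and $\sN^0*\sQ^1=\sQ_k$. Hence
\[
\sP_k-\sQ_k=(\sP_k-\sP^0*\sN^1)+(\sP^0*\nu-\sN^0)*\sQ^1,
\]
and \eqref{lawbound} follows from \eqref{conv3}.
\end{proof}

\subsection{Proofs of the lemmas}\label{lemmas}

\begin{proof}[Proof of Lemma \ref{lemsep}]
We first separate the pivots, then compare minors with elementary symmetric polynomials, and finally pass to the eigenvalues.

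\medskip\noindent\emph{Pivots.}
For $j\le\min(k,n-1)$, put $\Theta_j(\ell)=D_{j+1}(A_\ell)/D_j(A_\ell)$ if $j<\rank A_\ell$, and $\Theta_j(\ell)=0$ otherwise. In an $N$-step with $d=N-j\ge2$, this ratio is multiplied by $B_{d-1}/B_d$, with independent numerator and denominator. By \eqref{levy},
\[
\log\E\Big(\frac{B_{d-1}}{B_d}\Big)^{\theta/2}=-\int_0^\infty(e^{\theta t/2}-1)^2\,\Pi_d(dt)\le-\frac{\theta^2}4\kappa_2(d)\le-\frac c{N^2}.
\]
After a step with $N\le j+1$ the ratio is zero. So $\Theta_j^{\theta/2}$ is a nonnegative supermartingale started at $1$, and its mean at time $L_0$ is at most $e^{-c\Delta}$. For small $c_1$, the maximal inequality gives
\begin{equation}\label{ville}
\PP\Big(\max_{j}\max_{\ell\ge L_0}\Theta_j(\ell)\ge\epsilon^2\Big)\le k\epsilon^{-\theta}e^{-c\Delta}\le ke^{-c\Delta/2}.
\end{equation}

\medskip\noindent\emph{Minors.}
Let $A=V^*\diag(a_1,\dots,a_n)V$, with fixed $a_i\ge0$ and Haar distributed $V$. Let $S_j$ be the $j$-th elementary symmetric polynomial of the $a_i$, and put $\omega_j=\binom njp_j(A)/S_j$ for $0\le j\le\rank A$. We claim that
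\begin{equation}\label{omega}
\E\omega_j=1,\qquad\E\omega_j^{-1/4}\le C(j+1)^C.
\end{equation}
By the Cauchy--Binet formula,
\[
p_j(A)=\sum_{|J|=j}\det(V_J^*V_J)\prod_{i\in J}a_i,
\]
where $V_J$ is the submatrix with rows in $J$ and columns $1,\dots,j$. This identity also holds over $\mathbb H$, because $p_j(A)$ is homogeneous of degree $j$ and affine in each $a_i$. Thus $\omega_j$ is a convex combination of the identically distributed variables $\binom nj\det(V_J^*V_J)$. These have mean one, as is seen by taking all $a_i=1$.

The description of the pivots, applied to the steps $n,\dots,j+1$ from the identity, shows that $\det(V_J^*V_J)$ is distributed as $\prod_{i=1}^j\prod_{d=j+1-i}^{n-i}B_d$, with independent factors. By \eqref{levy},
\[
\log\E\Big(\frac{B_d}{\E B_d}\Big)^{-1/4}=\int_0^\infty\Big(e^{t/4}-1+\frac{e^{-t}-1}4\Big)\Pi_d(dt)\le\frac C{d^2}.
\]
The sum of these bounds over $i$ and $d$ is at most $C\sum_{i\le j}1/i$. Convexity of $x\mapsto x^{-1/4}$ now gives \eqref{omega}.

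\medskip\noindent\emph{Eigenvalues.}
For $1\le j<\rank A$ we have the deterministic inequality
\begin{equation}\label{newton}
\min(\eta_j(A),1)\le C\rho^2,\qquad\text{where }\rho^2=S_{j-1}S_{j+1}/S_j^2.
\end{equation}
To prove it we may assume that $\rho$ is small. Let $z=(S_{j+1}/S_{j-1})^{1/2}$, and let $X$ be a sum of independent Bernoulli variables with means $a_i/(a_i+z)$. Then $\PP(X=m)$ is proportional to $S_mz^{-m}$, so $\PP(X=j\pm1)=\rho\,\PP(X=j)$. The sequence $S_m$ is log-concave by Newton's inequalities. Hence $\PP(X=j\pm m)\le\rho^m$, and both $|\E X-j|$ and $\Var X$ are at most $C\rho$. Put $s=\sum_i\min(a_i/z,z/a_i)$. Then
\[
s\le4\Var X\le C\rho,\qquad\big|\E X-\#\{i:a_i>z\}\big|\le s.
\]
For small $\rho$, exactly $j$ of the $a_i$ therefore exceed $z$. It follows that
\[
\eta_j(A)=\Big(\sum_{i\le j}\frac z{a_i}\Big)\Big(\sum_{l>j}\frac{a_l}z\Big)\le s^2,
\]
which proves \eqref{newton}.

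\medskip\noindent\emph{Conclusion.}
On the event in the lemma, let $\ell_*\ge L_0$ be the first time at which some $\eta_j$ with $j\le k$ exceeds $\epsilon$, and let $j$ be the least such index. Both are functions of the eigenvalues of the chain. The law of the whole chain is invariant under simultaneous unitary conjugation. Thus, given the eigenvalues at all times, $A_{\ell_*}$ is uniform on its conjugacy class, and \eqref{omega} applies to it. By \eqref{newton} and the log-concavity of the binomial coefficients,
\[
c\epsilon\le\frac{S_{j-1}S_{j+1}}{S_j^2}\le\Theta_j(\ell_*)\,\frac{\omega_j^2}{\omega_{j-1}\omega_{j+1}}.
\]
Outside the event in \eqref{ville}, one of $\omega_j$, $\omega_{j-1}^{-1}$, $\omega_{j+1}^{-1}$ is therefore at least $(c/\epsilon)^{1/4}$. By \eqref{omega} and Markov's inequality, this has probability at most $Ck^C\epsilon^{1/16}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemstep}]
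The roots of \eqref{secular} depend continuously on the $a_l$, and $\sH^2$ is lower semicontinuous under weak convergence. After replacing $\epsilon$ by $2\epsilon$, we may thus assume that the $a_l$ are distinct. Put $y_i=b_i/a_i$ for $i\le q$, and let $\pi$ be the product of beta laws in the statement. Let $\delta=\sqrt\epsilon$ and $\Omega=[\delta,1]^q$. Note that $a_{i+1}<\delta a_i$ and $N-i\ge N/(k+1)$ for $i\le q$.

We first bound the probability of leaving $\Omega$. The sum in \eqref{secular} decreases on $(a_{i+1},a_i)$ and vanishes at $b_i$. If $y_i<\delta$, it is negative at $z=\delta a_i$, so
\[
\sum_{l>i}g_l\le\sum_{l>i}\frac{zg_l}{z-a_l}<\sum_{l\le i}\frac{zg_l}{a_l-z}\le2\delta\sum_{l\le i}g_l.
\]
Thus $y_i<\delta$ forces the ratio $\rho_i=\sum_{l\le i}g_l/\sum_{l>i}g_l$ to exceed $1/(2\delta)$. The same is true under $\pi$, if we realize $B_{N-i}$ as $\sum_{l>i}g_l/\sum_{l\ge i}g_l$. If $N-i\ge5$, then $\E\rho_i^2\le Ck^2(N-i)^{-2}\le Ck^4N^{-2}$. If $N-i\le4$, then $N\le5k$ and $\E\rho_i^{1/4}\le Ck^{1/4}\le Ck^4N^{-2}$. By Markov's inequality, under either law,
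\begin{equation}\label{exit}
\PP(y\notin\Omega)\le Ck^5\delta^{1/4}N^{-2}.
\end{equation}

Next, condition on $b_{q+1},\dots,b_{N-1}$, and extract the larger term from each difference in \eqref{DA}. This produces the factor $y_i^{\theta(N-i)-1}(1-y_i)^{\theta-1}$ for each $i\le q$. So on $\Omega$ the conditional density of $y$ with respect to $\pi$ is proportional to
\[
R(y)=\prod_{i\le q}\bigg(\prod_{j>i}\Big(1-\frac{b_j}{b_i}\Big)\prod_{l>i}\Big(1-\frac{a_l}{b_i}\Big)^{\theta-1}\prod_{l<i}\Big(1-\frac{b_i}{a_l}\Big)^{\theta-1}\bigg).
\]
On $\Omega$, the ratios that involve a given $b_i$, $i\le q$, sum to at most $2(\eta_{i-1}+\eta_i)/\delta\le4\delta$, where $\eta_0=0$. Hence $|y_i\,\partial_{y_i}\log R|\le C\delta$. The function $f(y)=\log R(y)-\log R(1,\dots,1)$ therefore satisfies
\[
|f(y)|\le C\delta\sum_{i\le q}|\log y_i|\le Ck\delta\log(1/\delta)\le1
\]
if $c_0$ is small. Let $\pi_\Omega=\pi(\,\cdot\mid\Omega)$. The squared Hellinger distance between $\pi_\Omega$ and the probability measure proportional to $e^f\pi_\Omega$ is at most
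\[
\frac{\Var_{\pi_\Omega}(e^{f/2})}{\E_{\pi_\Omega}e^f}\le C\,\E_{\pi_\Omega}f^2\le C\delta^2k\sum_{i\le q}\E(\log B_{N-i})^2\le\frac{Ck^4\delta^2}{N^2}.
\]
By convexity, this bound survives averaging over $b_{q+1},\dots,b_{N-1}$ given $y\in\Omega$. Finally, conditioning a law on $\Omega$ changes it by at most the probability of $\Omega^c$ in $\sH^2$. The triangle inequality for $\sH$ and \eqref{exit} complete the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemdec}]
By \eqref{levy}, on the strip $|\Re\zeta|\le\theta/2$,
\[
\log f_d(d\cdot\zeta)=-\int_0^\infty\Big(e^{-\zeta s}-1+\zeta s-\frac{\zeta^2s^2}2\Big)e^{-\theta s}r(s)\frac{ds}s
\]
for a function $r$ with values in $[\frac12,2]$. For $\zeta=a+\mathrm ib$, the real part is at most
\[
C+2\int_0^\infty(1-\cos bs)e^{-\theta s/2}\frac{ds}s-cb^2=C+\log\Big(1+\frac{4b^2}{\theta^2}\Big)-cb^2\le C.
\]
Taylor's formula under the integral shows that the logarithm equals $-\frac16\kappa_3(d)d^3\zeta^3+O(|\zeta|^4)$. We use this expansion for $|\zeta|\le1$ and the upper bound for $|\zeta|>1$. This gives, for $|\Re z|\le\theta\lambda/2$,
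\begin{equation}\label{fexp}
|f_d(z/\tau)|\le C,\qquad f_d(z/\tau)=1-\frac{\kappa_3(d)}{6\tau^3}z^3+O\Big(\frac{|z|^4}{\lambda^4}\Big).
\end{equation}

Define $w$ by Fourier inversion,
\[
w(y)\varphi(y)=\frac1{2\pi\mathrm i}\int_{\mathrm i\R}e^{z^2/2-zy}f_d(z/\tau)\,dz.
\]
It is real because $f_d(\bar z)=\overline{f_d(z)}$. For $|y|\le\theta\lambda/2$, move the contour to $\Re z=y$. We obtain $w(y)=\E f_d((y+\mathrm ig)/\tau)$ with $g$ standard normal. Since $\E(y+\mathrm ig)^3=y^3-3y$, \eqref{fexp} gives \eqref{wexp} and $|w(y)|\le C$. For $|y|>\theta\lambda/2$, move the contour to $\Re z=\operatorname{sgn}(y)\,\theta\lambda/2$. This gives $|w(y)|\varphi(y)\le Ce^{-\theta\lambda|y|/4}$.

These bounds show that $w\varphi$ is integrable, with integral $f_d(0)=1$, and they prove the second part of \eqref{wtail}. By \eqref{wexp} and \eqref{kappa}, $w>0$ on $|y|\le c\lambda$. So the negative part of $w\varphi$ has mass at most $Ce^{-c\lambda^2}$, which proves the first part.
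\end{proof}

\section{Thresholds in High DWR}\label{sec3}

In this section $\Delta\to\infty$. It is enough to prove each statement along a further subsequence of any given subsequence, so we pass to subsequences freely. Bounds written $O(1)$ may depend on the subsequence.

We begin with three observations used for both Theorem \ref{thmnormal} ($p=3$) and Theorem \ref{thmindep} ($p=2$).

First, we may assume that $\sigma_p\to\sigma<\infty$, so that $k=O(\Delta^p)$. Indeed, suppose that this case is proved and that $\sigma_p\to\infty$. Fix $R$ and project onto the first $\lfloor R\Delta^p\rfloor$ coordinates. Projection does not increase $\dtv$, and it preserves both the class of Gaussian measures and the class of product measures. By \eqref{orders}, the infimum in the theorem is at least $\Psi(c\sqrt R)-o(1)$. As $R$ is arbitrary, it tends to $1$.

Second, for $0\le r\le p$,
\begin{equation}\label{sums}
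\sum_{i<j\le k}\frac{\kappa_p(j-i)^2}{\gamma_i^{\,r}\gamma_j^{\,p-r}}=\sigma_p^2+O(\Delta^{-p}).
\end{equation}
To see this, fix $d=j-i$. Since $\gamma_i$ increases, the sum $\sum_{i\le k-d}\gamma_i^{-r}\gamma_{i+d}^{r-p}$ differs from $\sum_{i\le k}\gamma_i^{-p}$ by at most $d\gamma_1^{-p}$. It remains to note that $\sum_dd\,\kappa_p(d)^2<\infty$.

Third, put $\sN=\cN(0,I_k)$. In suitable affine coordinates, we shall show that $\sP_k$ is within $o(1)$ of a signed measure whose density $\mathcal L$ with respect to $\sN$ has the following properties under $\sN$, for some polynomial $F$:
\begin{equation}\label{LAN}
\mathcal L\text{ is uniformly integrable},\qquad\mathcal L-e^{F-\sigma^2/2}\xrightarrow{\ \PP\ }0,\qquad F\Rightarrow\cN(0,\sigma^2).
\end{equation}
With $g$ standard normal, this implies
\begin{equation}\label{LANtv}
\dtv(\sP_k,\sN)\to\tfrac12\E\big|e^{\sigma g-\sigma^2/2}-1\big|=\Psi(\sigma),
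\end{equation}
and, when $\sigma>0$,
\begin{equation}\label{LANtest}
\sP_k(F>\sigma^2/2)\to\Phi(\sigma/2).
\end{equation}
By uniform integrability, sets of small $\sN$-measure also have asymptotically small $\sP_k$-measure. In particular, $\dtv(\sQ,\sN)\to1$ implies $\dtv(\sQ,\sP_k)\to1$. So, to prove the lower bound $\dtv(\sP_k,\sQ)\ge\Psi(\sigma)-o(1)$ for a sequence of competitors $\sQ$, we may assume that
\begin{equation}\label{affinity}
\sigma>0\qquad\text{and}\qquad\liminf\big(1-\sH^2(\sQ,\sN)\big)>0.
\end{equation}

\subsection{Proof of Theorem \ref{thmnormal}}

For a symmetric $3$-tensor $\sT$ and a standard Gaussian vector $Z$, put
\[
\mathcal I(\sT)=\frac16\sum_{a,b,c}\sT_{abc}\,(Z_aZ_bZ_c-3\delta_{ab}Z_c),\qquad
\|\sT\|_*=\sup_{|v|=1}\|\sT(\cdot,\cdot,v)\|_{\mathrm{HS}}.
\]
Then $\Var\mathcal I(\sT)=\frac16\|\sT\|_{\mathrm{HS}}^2$. By the theorem of Nualart and Peccati \cite{NP05}, a sequence in a fixed Wiener chaos with convergent variance is asymptotically normal if its nontrivial contractions tend to zero. Both contractions of $\sT$ have norm at most $\|\sT\|_*\|\sT\|_{\mathrm{HS}}$. Thus
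\begin{equation}\label{NP}
\Var\mathcal I(\sT)\to s^2<\infty\ \text{ and }\ \|\sT\|_*\to0\qquad\text{imply}\qquad\mathcal I(\sT)\Rightarrow\cN(0,s^2).
\end{equation}
Applying a linear map of norm at most one in all three slots increases neither $\|\sT\|_*$ nor $\|\sT\|_{\mathrm{HS}}$.

\begin{proof}[Proof of Theorem \ref{thmnormal}]
We have $k=O(\Delta^3)$, so Theorem \ref{thmlaw} gives $\|\sP_k-\sQ_k\|\to0$. Use the coordinates $X=\Sigma^{-1/2}(x-\mu-h)$. The map \eqref{lift} becomes $X=JZ$, where $Z=(y,g)$ and $JJ^\top=I_k$. Taking $Z$ standard Gaussian, we see that $\sQ_k$ has density
\[
\mathcal L=\E[\Lambda\mid X],\qquad\Lambda=\prod_\alpha w_\alpha(y_\alpha),
\]
with respect to $\sN$.

\medskip\noindent\emph{Step 1: expansion of $\Lambda$.}
By \eqref{taus}, $\min_\alpha\lambda_\alpha\to\infty$ and
\[
\sum_\alpha\lambda_\alpha^{-6}\le Ck\Delta^{-3}=O(1),\qquad\sum_\alpha\lambda_\alpha^{-8}\le Ck\Delta^{-4}\to0.
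\]
Put
\[
W=\sum_\alpha W_\alpha,\qquad W_\alpha=-\frac{\kappa_3(d_\alpha)}{6\tau_\alpha^3}(y_\alpha^3-3y_\alpha).
\]
Then $W=\mathcal I(\sT)$ for a diagonal tensor with entries $O(\lambda_\alpha^{-3})$. So $\|\sT\|_*\to0$, and we may assume that $\Var W\to s^2<\infty$.

Let $r_\alpha=(w_\alpha(y_\alpha)-1)\mathbf 1\{|y_\alpha|\le\sqrt{\lambda_\alpha}\}$. With probability tending to one, $\Lambda=\prod_\alpha(1+r_\alpha)$. Lemma \ref{lemdec} gives
\[
|r_\alpha|\le C\lambda_\alpha^{-3/2},\qquad|\E r_\alpha|\le Ce^{-c\lambda_\alpha},\qquad\E(r_\alpha-W_\alpha)^2\le C\lambda_\alpha^{-8}.
\]
By independence, $\sum r_\alpha-W\to0$ and $\sum r_\alpha^2\to s^2$ in $L^2$. Hence $\Lambda-e^{W-s^2/2}\to0$ in probability. By \eqref{NP}, $|\Lambda|$ converges in law to a lognormal variable of mean one. Since $\E|\Lambda|\to1$ by \eqref{mass}, $\Lambda$ is uniformly integrable, and so is $\mathcal L$. With $\phi_R(u)=\min(e^{u-s^2/2},R)$, it also follows that
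\begin{equation}\label{trunc}
\lim_{R\to\infty}\limsup\E|\Lambda-\phi_R(W)|=0.
\end{equation}

\medskip\noindent\emph{Step 2: the projection of $W$.}
Let $F=\E[W\mid X]$. As a function of $X$, it equals $\mathcal I(\sT')$, where
\[
\sT'=J^{\otimes3}\sT=-\sum_\alpha\kappa_3(d_\alpha)\,(\Sigma^{-1/2}u_\alpha)^{\otimes3},\qquad\|\sT'\|_*\to0.
\]
By \eqref{frame}, replacing $\Sigma$ by $G$ changes $\|\sT'\|_{\mathrm{HS}}$ by a factor $1+O(\Delta^{-1})$. The entries of $\sum_\alpha\kappa_3(d_\alpha)u_\alpha^{\otimes3}$ with three distinct indices vanish. For $i<j$, its $(i,i,j)$ and $(i,j,j)$ entries are $-\kappa_3(j-i)$ and $\kappa_3(j-i)$. Its $(i,i,i)$ entry is
\[
\sum_{d\le n-i}\kappa_3(d)-\sum_{d\le i-1}\kappa_3(d)=O\big(\min(i,n+1-i)^{-2}\big),
\]
so the diagonal contributes $O(\Delta^{-3})$ to $\Var F$. By \eqref{sums},
\[
\Var F=\frac12\sum_{i<j\le k}\kappa_3(j-i)^2\Big(\frac1{\gamma_i^2\gamma_j}+\frac1{\gamma_i\gamma_j^2}\Big)+o(1)\to\sigma^2.
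\]

\medskip\noindent\emph{Step 3: the projection of $\Lambda$.}
Let $\tilde Z$ be an independent copy of $Z$, and let $W'$ be the value of $W$ at $J^\top JZ+(I-J^\top J)\tilde Z$. Given $X$, the variables $W$ and $W'$ are independent and identically distributed. Hence $F$, $W-F$ and $W'-F$ are uncorrelated. Every fixed linear combination of them satisfies the hypotheses of \eqref{NP} with respect to $(Z,\tilde Z)$. They therefore converge jointly to independent normal variables with variances $\sigma^2$, $s^2-\sigma^2$ and $s^2-\sigma^2$.

Put $\bar\phi_R(u)=\int\phi_R(u+t\sqrt{s^2-\sigma^2})\varphi(t)\,dt$. The joint convergence gives
\[
\E\big(\E[\phi_R(W)\mid X]-\bar\phi_R(F)\big)^2=\E\big[(\phi_R(W)-\bar\phi_R(F))(\phi_R(W')-\bar\phi_R(F))\big]\to0.
\]
As $R\to\infty$, $\bar\phi_R(u)\to e^{u-\sigma^2/2}$ locally uniformly. Together with \eqref{trunc}, this proves \eqref{LAN}. By \eqref{LANtv}, $\dtv(\sP_k,\cN(\mu+h,\Sigma))\to\Psi(\sigma)$.

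\medskip\noindent\emph{Step 4: no other Gaussian law does better.}
Let $\sQ=\cN(m,S^2)$, with $S\ge0$, satisfy \eqref{affinity}. If $s_i$ are the eigenvalues of $S$, the affinity of $\sQ$ and $\sN$ is
\[
\prod_i\Big(\frac{2s_i}{1+s_i^2}\Big)^{1/2}\exp\Big(-\frac14m^\top(I+S^2)^{-1}m\Big).
\]
It follows that $\|S-I\|_{\mathrm{HS}}+|m|=O(1)$. For a matrix $E$ and a vector $v$, write $\sT'(E,v)=\sum\sT'_{abc}E_{ab}v_c$. Direct expansion gives
\begin{align*}
F(m+SX)={}&\mathcal I(S^{\otimes3}\sT')+\tfrac12\sT'\big(S(XX^\top-I)S,\,m\big)\\
&+\tfrac12\sT'\big(S^2-I+mm^\top,\,SX\big)+\tfrac16\sT'\big(3(S^2-I)+mm^\top,\,m\big).
\end{align*}
The last three terms are $O(\|\sT'\|_*)$ in $L^2$. Changing one slot at a time, we also have
\[
\|S^{\otimes3}\sT'-\sT'\|_{\mathrm{HS}}=O\big(\|S-I\|_{\mathrm{HS}}\|\sT'\|_*\big).
\]
Thus $F(m+SX)-F(X)\to0$ in $L^2$, and $\sQ(F>\sigma^2/2)\to1-\Phi(\sigma/2)$. Comparing with \eqref{LANtest}, we obtain $\dtv(\sP_k,\sQ)\ge\Psi(\sigma)-o(1)$. The last assertion of the theorem follows from \eqref{orders}.
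\end{proof}

\subsection{Proof of Theorem \ref{thmindep}}

\begin{proof}[Proof of Theorem \ref{thmindep}]
Now $k=O(\Delta^2)$, so $\sigma_3\to0$. Use the coordinates $X_i=(x_i-\mu_i-h_i)/\sqrt{\Sigma_{ii}}$. By Theorem \ref{thmnormal}, $\sP_k$ is within $o(1)$ of $\cN(0,I+A)$, where
\[
A_{ii}=0,\qquad A_{ij}=\frac{\kappa_2(|i-j|)}{\sqrt{\Sigma_{ii}\Sigma_{jj}}}\quad(i\ne j).
\]
We have $\|A\|_{\mathrm{op}}\le C/\Delta$, and $\frac12\tr A^2\to\sigma^2$ by \eqref{sums}. Put $F=\frac12X^\top AX$. Diagonalizing $A$ and using Lyapunov's central limit theorem, we get $F\Rightarrow\cN(0,\sigma^2)$ under $\sN$. The density $\mathcal L$ of $\cN(0,I+A)$ with respect to $\sN$ satisfies
\[
\log\mathcal L=\frac12X^\top\big(I-(I+A)^{-1}\big)X-\frac12\log\det(I+A)=F-\frac14\tr A^2+o_{\PP}(1).
\]
Both $\mathcal L$ and its limit in law have mean one, so $\mathcal L$ is uniformly integrable. This proves \eqref{LAN}. By \eqref{LANtv}, the distance from $\sP_k$ to the product measure in the theorem tends to $\Psi(\sigma)$.

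For the lower bound, let $\sQ=\bigotimes_i\mathsf q_i$ satisfy \eqref{affinity}. Then $\delta_i=\sH^2(\mathsf q_i,\cN(0,1))$ satisfies $\sum_i\delta_i=O(1)$. Let $f_i$ be the density of the absolutely continuous part of $\mathsf q_i$ with respect to $\cN(0,1)$. Fix $R\ge4$. Let $E_i$ be the set $\{f_i\le R\}$, with a Lebesgue null set carrying the singular part of $\mathsf q_i$ removed, and let $E=\prod_iE_i$. From $\int(\sqrt{f_i}-1)^2\varphi\le2\delta_i$ we get
\begin{equation}\label{prodtrunc}
\int_{E_i^c}\varphi\le\frac{8\delta_i}R,\qquad
\int_{E_i}f_i^2\varphi\le1+\int(f_i\mathbf 1_{E_i}-1)^2\varphi\le1+CR\,\delta_i.
\end{equation}
We claim that
\begin{equation}\label{prodclaim}
\sQ\big(E\cap\{F>\sigma^2/2\}\big)\le1-\Phi(\sigma/2)+o(1).
\end{equation}

To prove the claim, we may assume that $\sQ(E)$ stays bounded away from zero. By \eqref{prodtrunc}, the product measure $\sQ(\,\cdot\mid E)$ then has a density bounded in $L^2(\sN)$, and hence bounded relative entropy with respect to $\sN$. Talagrand's inequality \cite{Tal96} bounds the squared quadratic Wasserstein distance to $\cN(0,1)$ by twice the relative entropy. Applying it in each coordinate, we obtain independent pairs $(X_i,V_i)$ such that $X$ has law $\sN$, $X+V$ has law $\sQ(\,\cdot\mid E)$, and $\E|V|^2=O(1)$. Now
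\[
F(X+V)-F(X)=X^\top A\,\E V+X^\top A(V-\E V)+\tfrac12V^\top AV.
\]
Since $A_{ii}=0$ and the pairs are independent, each of the first two terms has second moment at most $2\|A\|_{\mathrm{op}}^2\E|V|^2$. The third has absolute mean at most $\|A\|_{\mathrm{op}}\E|V|^2$. Thus $F\Rightarrow\cN(0,\sigma^2)$ under $\sQ(\,\cdot\mid E)$, which gives \eqref{prodclaim}.

Testing on the set $E\cap\{F>\sigma^2/2\}$, and using \eqref{LANtest} and \eqref{prodclaim}, we find
\[
\dtv(\sP_k,\sQ)\ge\Psi(\sigma)-\sP_k(E^c)-o(1).
\]
By \eqref{prodtrunc}, $\sN(E^c)=O(1/R)$. So $\limsup\sP_k(E^c)$ tends to zero as $R\to\infty$, and the lower bound follows. The last assertion follows from \eqref{orders}.
\end{proof}

\subsection{Proof of Theorem \ref{thmclt}}

\begin{proof}[Proof of Theorem \ref{thmclt}]
Suppose first that $k\le\Delta^{3/2}$. Then $\sigma_3\to0$, and by \eqref{frame},
\[
\|G^{-1/2}KG^{-1/2}\|_{\mathrm{HS}}^2\le Ck\Delta^{-2}\to0.
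\]
Theorem \ref{thmnormal} and Pinsker's inequality for the two Gaussian laws give $\dtv(\sP_k,\cN(\mu+h,G))\to0$. The total variation distance between $\cN(\mu+h,G)$ and $\cN(\mu,G)$ is exactly $\Psi(\sigma_1)$, and it is attained on a half-space. This proves the formula for both distances.

If $k>\Delta^{3/2}$, apply the first case to the first $\lfloor\Delta^{3/2}\rfloor$ coordinates. By \eqref{orders}, the parameter $\sigma_1$ tends to infinity both for these coordinates and for all $k$ of them. Hence there are half-spaces on which $\sP_k$ and $\cN(\mu,G)$ differ by $1-o(1)=\Psi(\sigma_1)+o(1)$. The last assertion follows from \eqref{orders}.
\end{proof}

\end{document}
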